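# Exact Background/Foreground Separation with Missing Pixels: The Sampling Threshold for Smooth Foregrounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust PCA and robust matrix completion recover the low-rank background of a video when the foreground is sparse. Smooth robust tensor completion (SRTC) instead gives the foreground a sparse gradient, and it works well with most pixels missing. However, it has no recovery guarantee. This paper determines how many pixels such a separation needs. Suppose that a video has $N$ entries in $T$ frames, the local contrast of its background has coherence $\nu$, and foreground edges occupy at most a fraction $\alpha\lesssim1/\nu$ of every frame and of every pixel's history. With $q=\nu\log N/T$, the threshold sampling rate for recovering the background exactly, up to an additive constant, is
$$q+\sqrt{q(\alpha\nu)^3}.$$
A convex algorithm attains this rate within a factor $O(\log^2 2\nu)$, and every estimator fails below a constant multiple of it. An exact recovery theorem is also proved for the total variation model behind SRTC. For static backgrounds and small sampling rates, that model needs a rate of order $\alpha$, which can be polynomially larger than necessary.

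**Keywords:** Robust Tensor Completion, Total Variation, Exact Recovery, Sampling Threshold, Minimax Lower Bound.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $H,W,T$ | Frame height, frame width, number of frames |
| $n,N$ | $n=HW$ and $N=nT$ |
| $F,L,S$ | Video, background, foreground |
| $\Omega,p$ | Observed set, sampling rate |
| $\alpha,\nu$ | Foreground edge density, background coherence |
| $q$ | $\nu\log N/T$ |
| $\Pi_R$ | Eight shifted partitions into boxes of side $R$ |
| $P_\pi,Q_\pi$ | Averaging over the boxes of $\pi$, and $I-P_\pi$ |
| $\mathrm{TV},\mathrm{TV}_\Omega$ | Total variation, and its minimum over extensions from $\Omega$ |

## 1 Introduction

Background/foreground separation writes a video as a low-rank background plus moving objects. Its recovery theory, which begins with robust PCA (Candès et al., 2011; Chandrasekaran et al., 2011), treats the objects as sparse errors. This excludes large objects, and it gives no way to fill in an object where pixels are missing.

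Shen, Xie and Kong (2022) therefore replaced sparsity by small spatio-temporal total variation (TV). Their SRTC model separates real videos with 90% of the pixels missing. Their analysis concerns convergence to critical points, so it leaves open when the true background can be recovered and whether the model recovers it.

This study answers both questions for foregrounds with a sparse gradient. Such a foreground may cover every frame entirely with moving patches of arbitrary intensities. A single observed pixel then says nothing about the background. Information comes from two observations in the same patch, and the patches are unknown. The contributions are:

- A convex algorithm that recovers the background exactly once $p\gtrsim\log^2(2\nu)\,\big(q+\sqrt{q(\alpha\nu)^3}\big)$, and recovers all but an expected fraction $O(\alpha p^{-1/3}+N^{-2})$ of the foreground (Theorems 6 and 7);
- A lower bound for all estimators that matches this sampling rate up to $O(\log^2 2\nu)$, and hence up to a constant for bounded $\nu$ (Theorem 7);
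- An exact recovery theorem for the TV model, with a converse showing that it needs $p\gtrsim\alpha$ (Theorems 12 and 13).

For example, take a static background with bounded $\nu$, and let $\alpha=T^{-1/3}$. The proposed algorithm needs $O(\log N)$ observations per pixel, as if there were no foreground. The TV model needs on the order of $T^{2/3}$.

Section 2 gives notation and earlier work. Section 3 introduces the model and algorithm, and Section 4 proves the threshold. Section 5 treats the TV model, and Section 6 concludes.

## 2 Notation and Research Background

Section 2.1 fixes notation, Section 2.2 reviews three lines of work, and Section 2.3 describes what they leave open.

### 2.1 Notation and Grid Basics

A video is a real function on the torus $\mathbb Z_H\times\mathbb Z_W\times\mathbb Z_T$. Throughout, $H,W,T$ are powers of two and $T\le n$. A *voxel* is $v=(x,t)$, where $x=(x_1,x_2)$ is a pixel. Videos are identified with $n\times T$ matrices, and $e_v$ is the indicator of $v$.

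The norms $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Squares of matrices are also entrywise. A *line* is a row or a column, and
$$\|A\|_\diamond=\text{the largest mean of }|A|\text{ over a line}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

Edges join neighboring voxels. Let $D$ be the forward difference operator in the three directions. Set $\mathrm{TV}(X)=\|DX\|_1$ and $\mathrm{Per}(A)=\mathrm{TV}(1_A)$. For a cube $B$, $\mathrm{TV}(X;B)$ counts only edges inside $B$. If $B$ has side $s$, then
$$\sum_{v,w\in B}|X(v)-X(w)|\le \tfrac12 s^4\,\mathrm{TV}(X;B).\tag{1}$$
Indeed, if $v$ is joined to $w$ by changing the coordinates in a fixed order, each edge serves at most $s^4/2$ ordered pairs.

### 2.2 Related Work

#### 2.2.1 Robust PCA and Matrix Completion

An $n\times n$ matrix of rank $r$ and incoherence $\mu$ can be completed at a rate of order $\mu r\log n/n$, which is optimal (Candès and Tao, 2010; Hariri, 2026; Yan et al., 2026). Sparse errors with a fixed support are treated by Chandrasekaran et al. (2011) and Hsu et al. (2011), and together with missing entries by Chen et al. (2013) and Cherapanamjeri et al. (2017). Mardani et al. (2013) and Chen and Wang (2025) allow a known linear map to act on the sparse part of a fully observed matrix.

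#### 2.2.2 Smooth Foreground Models

TV penalties on the foreground are used by Cao et al. (2016), Moore et al. (2019) and Shen et al. (2022). Earlier, Weiss (2001) separated a static image from a sequence with sparse gradients by taking temporal medians of fully observed derivatives. Peng et al. (2022) prove exact recovery when the *low-rank* part is smooth and the errors are sparse. They impose incoherence on gradient maps, a precedent for Definition 2 below.

#### 2.2.3 Total Variation Completion

Cai, Choi and Wei (2022) study TV completion without a low-rank component. For a bounded signal with $s$ nonzero gradients and $m$ random samples, their mean squared error bound is $\sqrt{s/m}$ up to logarithms.

### 2.3 Research Gap Identification

None of these results covers a dense foreground with missing pixels. Taking differences of adjacent pixels makes the foreground sparse, but each difference is observed with probability only $p^2$. Applying robust matrix completion to the differences therefore needs $p\gtrsim\sqrt q$, however simple the foreground is. Moreover, the foreground cannot be recovered exactly near its edges, so the usual proof that the true pair $(L,S)$ is the unique minimizer is unavailable.

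## 3 Proposed Method

Section 3.1 states the assumptions and the convex model. Section 3.2 gives the algorithm.

### 3.1 Proposed Model

The video $F=L+S$ is fixed. Each voxel then belongs to $\Omega$ independently with probability $p$. The data are $\Omega$ and $\mathcal P_\Omega F$, where $\mathcal P_\Omega$ sets unobserved entries to zero. A constant can always be moved between $L$ and $S$, so *exact recovery* means recovery up to one additive constant.

**Definition 1.** Let $J$ be the set of voxels at which some forward difference of $S$ is nonzero. The foreground is *$\alpha$-smooth* if $\|1_J\|_\diamond\le\alpha$.

This places no condition on intensities or shapes. Textured objects are allowed if they fit within the budget $\alpha$.

A *scale* is a power of two $R$ with $4\le R\le\min(H,W,T)$. Let $\Pi_R$ contain the eight partitions into $R\times R\times R$ *boxes* with offsets in $\{0,R/2\}^3$. For $\pi\in\Pi_R$, the operator $P_\pi$ averages over boxes, and $Q_\pi=I-P_\pi$ extracts local contrast. Since $P_\pi$ multiplies on the left and right by doubly stochastic matrices, it does not increase $\|\cdot\|_1$ or $\|\cdot\|_\diamond$, and $\operatorname{rank}Q_\pi L\le2\operatorname{rank}L$.

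**Definition 2.** Let $\nu\ge1$. The background is *$\nu$-incoherent at scale $R$* if, for every $\pi\in\Pi_R$, the compact singular value decomposition $Q_\pi L=U\Sigma V^\top$ has rows satisfying
$$\|U_x\|_2^2\le\nu/n,\qquad \|V_t\|_2^2\le\nu/T.\tag{2}$$
It is *$\nu$-incoherent* if this holds at every scale.

Thus $\nu$ is the usual product $\mu r$, computed for the local contrast. For a static background, it bounds the ratio of the largest squared local contrast to the mean one. No condition number is involved.

The model rests on the following decomposition.

**Proposition 1.** *If $S$ is $\alpha$-smooth and $\pi\in\Pi_R$, then $S=S_0+E$, where $S_0$ is constant on boxes and $E$ is supported on a set $Z$ with $\|1_Z\|_\diamond\le32\alpha R$.*

*Proof.* Subdivide each box dyadically. Call a subcube of side $s\ge2$ *clean* if it contains at most $s^2/16$ voxels of $J$. By the path count behind (1), $S(v)\ne S(w)$ for at most a fraction $3/32$ of the ordered pairs in a clean cube. Hence one value occupies at least $29/32$ of that cube.

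A child has one eighth of its parent's volume, and $29/256>3/32$. So a clean or one-voxel child of a clean cube has the same majority value as its parent. Let $Z$ be the union of the unclean subcubes, and let $S_0$ be a most frequent value on each box. Then $S=S_0$ outside $Z$.

The cubes of side $s$ meeting a given row contain at most $s^2\alpha T$ voxels of $J$. So at most $16\alpha T$ of them are unclean, and these cover a fraction at most $16\alpha s$ of the row. The cubes meeting a given frame contain at most $s\alpha n$ voxels of $J$, which gives the same fraction. Sum over $s=2,4,\dots,R$. ∎

The proposed model leaves the box constants unpenalized:
$$\min_X\ \|Q_\pi X\|_*+\lambda\|\mathcal P_\Omega(F-X)\|_1.\tag{3}$$

### 3.2 Box Separation Algorithm

The absolute constants $C_1,C_2$ below are those of Theorem 6.

> **Algorithm 1.**
> **Input:** $\Omega$, $\mathcal P_\Omega F$, $p$, $\nu$.
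> **Initialization:** Let $R\ge4$ be the least power of two with $p^2R^3\ge C_1q\log^2(2\nu)$. Set $\lambda=C_2\nu/(p^2R^3\sqrt N)$.
> 1. Solve (3) for the offsets $(0,0,0)$ and $(R/2,R/2,R/2)$, obtaining $X_\pi$.
> 2. Every edge lies inside a box of one of these partitions. Assign to it the difference of the corresponding $Q_\pi X_\pi$. Sum these differences along a spanning tree to obtain $\hat L$.
> 3. Set $\hat S=F-\hat L$ on $\Omega$. At each missing voxel, copy an observed value of $\hat S$ from the smallest dyadic cube around it that contains one.
>
> **Output:** $\hat L,\hat S$.

The algorithm solves two semidefinite programs. It does not need to know $\alpha$.

## 4 Recovery Analysis of the Box Separation Algorithm

The proof builds a dual certificate from boxes with two observations. It uses the golfing scheme of Gross (2011), with row and column norms in the spirit of Chen (2015) and unequal batches as in Li (2013).

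Fix $\pi$ and write $P,Q$ for $P_\pi,Q_\pi$. For any $U,V$ with orthonormal columns satisfying (2), define
$$A^\perp=(I-UU^\top)A(I-VV^\top),\qquad A^\parallel=A-A^\perp,$$
$$\|A\|_\sharp=\max\Big\{\|A\|,\ \sqrt{n/\nu}\,\max_x\|e_x^\top AV\|_2,\ \sqrt{T/\nu}\,\max_t\|U^\top Ae_t\|_2\Big\}.$$
The first two lemmas are also used in Section 5.

**Lemma 2.** *For all $A$ and $X$:*

*(a) $\|A^\parallel\|_\infty\le3\nu\|A\|_\sharp/\sqrt N$ and $\|(A^\parallel)^2\|_\diamond\le4\nu\|A\|_\sharp^2/N$;*

*(b) $\|A\|_\sharp\le\sqrt N\|A\|_\diamond$;*

*(c) $\sum_v|A(v)X(v)|\le\|A\|_\diamond\big(3\nu\|X\|_1+\sqrt N\|X^\perp\|_*\big)$.*

*Proof.* Each term of $A^\parallel=UU^\top A+AVV^\top-UU^\top AVV^\top$ has entries at most $\nu\|A\|_\sharp/\sqrt N$. Writing $A^\parallel=AVV^\top+UU^\top A(I-VV^\top)$ bounds its row norms by $2\sqrt{\nu/n}\|A\|_\sharp$. Columns are treated symmetrically, which gives (a).

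Part (b) follows from Schur's test, the bound $\|e_x^\top AV\|_2\le T\|A\|_\diamond\sqrt{\nu/T}$, and its column analogue. For (c), give $A$ the signs of $X$ and apply (a) and (b) to $\langle A^\parallel,X\rangle+\langle A,X^\perp\rangle$. ∎

**Lemma 3 (Concentration).** *Let $\xi_i$ be independent random matrices, each with at most two nonzero entries and $\|\xi_i\|_\infty\le\tau$. Put $\omega=\sum_i\mathbb E\xi_i^2$. Each statement below holds with probability at least $1-N^{-6}$.*

*(a) $\big\|\sum_i(\xi_i-\mathbb E\xi_i)\big\|_\sharp\le C\big(\sqrt{n\|\omega\|_\diamond\log N}+\tau\sqrt{n/T}\log N\big)$.*

*(b) Suppose $\tau=1$, $\|\omega\|_\infty\le\omega_0$ and $\delta^2:=\nu\log N/(\omega_0T)\le1$. Put $\delta_1^2=\log N/(\omega_0R^3)$. Then, for all $X$ simultaneously,*
$$\Big|\sum_i\big(|\langle\xi_i,X\rangle|-\mathbb E|\langle\xi_i,X\rangle|\big)\Big|\le C\omega_0\Big[\delta\|QX\|_1+\delta\sqrt{N/\nu}\,\|(QX)^\perp\|_*+(\delta_1+\delta_1^2)\|PX\|_1\Big].$$

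*Proof.* Consider a sum of independent centered $d_1\times d_2$ matrices $G_i$ with $\|G_i\|\le m$, such that $\sum\mathbb EG_iG_i^\top$ and $\sum\mathbb EG_i^\top G_i$ have norm at most $\sigma^2$. Its norm exceeds $s$ with probability at most $(d_1+d_2)\exp(-s^2/(2\sigma^2+2ms/3))$ (Tropp, 2012, Theorem 1.6). By integration, the largest of $N^2$ such norms, with $d_1,d_2\le N$, has $L^{\log N}$ norm at most $C(\sigma\sqrt{\log N}+m\log N)$. By Markov's inequality, it suffices to prove both claims in this moment norm.

(a) The norm $\|A\|_\sharp$ is the maximum of $\|\Psi A\|$ over $1+n+T$ linear maps $\Psi$. By (2), each map satisfies $\|\Psi e_v\|\le\sqrt{n/T}$ and
$$\Big\|\sum_v\omega(v)(\Psi e_v)(\Psi e_v)^\top\Big\|\le n\|\omega\|_\diamond.$$
Also, $(\Psi\xi_i)(\Psi\xi_i)^\top\preceq2\sum_v\xi_i(v)^2(\Psi e_v)(\Psi e_v)^\top$. Both bounds hold with the products reversed, which proves (a).

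(b) Let $A=\sum_i\epsilon_i\xi_i$ with independent random signs. By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), the supremum of the left side over any bounded set of $X$ has moment norm at most four times that of $\sup_X|\langle A,X\rangle|$. Take the set on which the square bracket is at most one, and use
$$|\langle A,X\rangle|\le\|A^\parallel\|_\infty\|QX\|_1+\|A\|\,\|(QX)^\perp\|_*+\|PA\|_\infty\|PX\|_1.$$
The proof of (a) bounds $\|A\|$ by $C\omega_0\delta\sqrt{N/\nu}$. Since $\|e_v^\parallel\|_F^2\le2\nu/T$ for all $v$, also $\|e_v^\parallel\|_\infty\le2\nu/T$. The scalar Bernstein inequality therefore bounds $\|A^\parallel\|_\infty$ by $C\omega_0\delta$. Likewise, $\|Pe_v\|_F^2=\|Pe_v\|_\infty=R^{-3}$ bounds $\|PA\|_\infty$ by $C\omega_0(\delta_1+\delta_1^2)$. ∎

Until the end of Theorem 6, let $QL=U\Sigma V^\top$ satisfy (2), take $E,Z$ from Proposition 1, and assume
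$$pR^3\le64,\qquad k:=p^2R^3\ge C_1q\log^2(2\nu),\qquad\alpha\nu R\le c_1.\tag{4}$$
Put $\theta=\alpha R+\log N/(kT)$. The product $\nu\theta$ is as small as desired when $c_1$ is small and $C_1$ is large.

Call a box *spoiled* if it meets $\Omega\cap Z$. Let $Z'$ be the union of $Z$ and the spoiled boxes, and put $\zeta=1_{Z'}+P1_{Z'}$. Let $\Gamma$ be the set of observed voxels in those spoiled boxes that contain at least two observations.

**Lemma 4.** *With probability at least $1-N^{-4}$, $\|\zeta\|_\diamond\le C\theta$ and $\|1_\Gamma\|_\diamond\le Ck\theta$.*

*Proof.* Fix a line $\mathfrak l$. A box $B$ is spoiled with probability at most $64|Z\cap B|/R^3$. The fraction of $\mathfrak l$ covered by spoiled boxes is thus a sum of independent variables in $[0,R^2/T]$ with mean at most $C\alpha R$. By Chernoff's bound, it is at most $C(\alpha R+R^2\log N/T)$ except with probability $N^{-6}$. This is at most $C\theta$ because $kR^3\le64^2$.

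Next let $m_B=|\Gamma\cap B\cap\mathfrak l|$. It is at most the number of ordered pairs of distinct observed voxels $v,w\in B$ with $v\in\mathfrak l$ and $\{v,w\}\cap Z\ne\emptyset$. Since $e^{m_B}-1\le m_Be^{|\Omega\cap B|}$ and $pR^3\le64$,
$$\mathbb Ee^{m_B}-1\le Ck\sum_{v\in B\cap\mathfrak l}(1_Z+P1_Z)(v).$$
Boxes are independent, so $\mathbb Ee^{|\Gamma\cap\mathfrak l|}\le\exp(Ck\alpha R|\mathfrak l|)$. Markov's inequality and a union bound over lines finish the proof. ∎

Reveal $\Omega\cap Z$ and then $\Omega\cap Z'$, and condition on an outcome satisfying Lemma 4. Sampling outside $Z'$ is still independent with rate $p$. Set
$$j_*=\lceil\log_{16}(48\nu)\rceil,\qquad p_j=\frac p{128}\Big(2^{-j}+\frac1{j_*}\Big),\qquad k_j=\frac{p_j^2R^3}{e}\qquad(0\le j\le j_*).$$
Then $k_j\ge c_0k\max(4^{-j},j_*^{-2})$ with $c_0=1/(128^2e)$. By (4), every $\nu\log N/(k_jT)$ is as small as desired.

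Since $\sum p_j\le p$, the set $\Omega\setminus Z'$ can be coupled to contain independent samples $\Omega_j$ of the complement of $Z'$, with rates $p_j$. Whenever $\Omega_j\cap B$ has exactly two voxels, put that pair in *batch $j$* with probability $e^{-1}(1-p_j)^{2-|B\setminus Z'|}$. This is at most one because $p_jR^3\le1$.

A batch has at most one pair per box, independently across boxes. Each pair within a box and outside $Z'$ belongs to batch $j$ with probability exactly $k_j/R^3$. Define
$$\mathcal A_jX=\frac1{k_j}\sum_{\{v,w\}\in\text{batch }j}(X(v)-X(w))(e_v-e_w),\qquad g(X)=\sum_{B\text{ unspoiled}}\min_{a\in\mathbb R}\sum_{v\in\Omega\cap B}|X(v)-a|.$$
The sum of $|X(v)-X(w)|$ over any one batch is at most $g(X)$.

**Lemma 5.** *Each statement below has conditional probability at least $1-N^{-6}$.*

*(a) For fixed $j$ and $Y$, $\|(Q-\mathcal A_j)Y^\parallel\|_\sharp\le\|Y\|_\sharp/16$.*

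*(b) Every $\Delta=Q\Delta$ satisfies $\|\Delta\|_1\le4g(\Delta)/k_0+\sqrt N\|\Delta^\perp\|_*$.*

*Proof.* (a) Normalize $\|Y\|_\sharp=1$ and put $X=Y^\parallel$. Summing $R^{-3}(X(v)-X(w))(e_v-e_w)$ over all pairs within boxes gives $QX$. Hence $(Q-\mathbb E\mathcal A_j)X$ is the sum over the pairs meeting $Z'$, and it is bounded entrywise by $2\|X\|_\infty\zeta$. By Lemma 2, its $\sharp$-norm is at most $6\nu\|\zeta\|_\diamond\le1/32$.

Apply Lemma 3(a) to $(\mathcal A_j-\mathbb E\mathcal A_j)X$, with one summand per box. Lemma 2(a) gives $\tau\le6\nu/(k_j\sqrt N)$. Also $\omega\le2(X^2+P(X^2))/k_j$, so $\|\omega\|_\diamond\le16\nu/(k_jN)$. The resulting bound is $C\sqrt{\nu\log N/(k_jT)}\le1/32$.

(b) Since $\Delta$ has mean zero on each box, Jensen's inequality gives
$$R^{-3}\sum_B\sum_{\{v,w\}\subset B}|\Delta(v)-\Delta(w)|\ge\tfrac12\|\Delta\|_1.$$
Pairs meeting $Z'$ contribute at most $\sum_v\zeta(v)|\Delta(v)|$. Bound this by Lemma 2(c), and apply Lemma 3(b) to batch $0$ with $\omega_0=k_0$. This gives
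$$g(\Delta)\ge k_0\Big[\tfrac12\|\Delta\|_1-\tfrac14\big(\|\Delta\|_1+\sqrt N\|\Delta^\perp\|_*\big)\Big].\qquad∎$$

These lemmas yield exact recovery at one scale.

**Theorem 6 (Exact Recovery).** *There are absolute constants $c_1,C_1,C_2$ with the following property. Let $S$ be $\alpha$-smooth, let $L$ be $\nu$-incoherent at scale $R$, and assume (4). Take $\lambda=C_2\nu/(k\sqrt N)$ and $\pi\in\Pi_R$. With probability at least $1-N^{-3}$, every minimizer of (3) satisfies $Q_\pi X=Q_\pi L$.*

*Proof.* Take $C_2=100/c_0$. Write $QX=QL+\Delta$ and minimize over the box constants. The objective becomes
$$f(\Delta)=\|QL+\Delta\|_*+\lambda\sum_B\min_a\sum_{v\in\Omega\cap B}|E(v)-\Delta(v)-a|.$$
Unspoiled boxes contribute $\lambda g(\Delta)$, and boxes with one observation contribute zero. The sum over the remaining boxes is a convex function of $\Delta|_\Gamma$ that is $1$-Lipschitz in $\ell_1$. Let $y$ be a subgradient of this sum at zero. Then $|y|\le1_\Gamma$, and $y$ is fixed by the conditioning. The subgradient inequality for the nuclear norm gives
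$$f(\Delta)-f(0)\ge\langle Y_0,\Delta\rangle+\|\Delta^\perp\|_*+\lambda g(\Delta),\qquad Y_0=UV^\top+\lambda y.\tag{5}$$
By Lemmas 2(b) and 4, $\|\lambda y\|_\sharp\le CC_2\nu\theta\le1/4$. Thus $\|Y_0\|_\sharp\le2$ and $\|Y_0^\perp\|\le1/4$.

Define $Y_j=(Q-\mathcal A_j)Y_{j-1}^\parallel$ for $1\le j\le j_*$. Batch $j$ is independent of $Y_{j-1}$, so Lemma 5(a) gives $\|Y_j\|_\sharp\le2\cdot16^{-j}$. Since $\Delta=Q\Delta$, telescoping yields
$$\langle Y_0,\Delta\rangle=\sum_{j=0}^{j_*}\langle Y_j^\perp,\Delta^\perp\rangle+\sum_{j=1}^{j_*}\langle\mathcal A_jY_{j-1}^\parallel,\Delta\rangle+\langle Y_{j_*}^\parallel,\Delta\rangle.$$
In absolute value, the first sum is at most $(\frac14+\frac2{15})\|\Delta^\perp\|_*$. By Lemma 2(a), the second is at most
$$\sum_{j\ge1}\frac{2\|Y_{j-1}^\parallel\|_\infty}{k_j}\,g(\Delta)\le\frac{64\nu}{c_0k\sqrt N}\,g(\Delta)=0.64\,\lambda g(\Delta).$$
The last term is at most $\|\Delta\|_1/(8\sqrt N)$, which Lemma 5(b) bounds by $0.01\lambda g(\Delta)+\frac18\|\Delta^\perp\|_*$. Substituting in (5),
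$$f(\Delta)-f(0)\ge\tfrac13\big(\|\Delta^\perp\|_*+\lambda g(\Delta)\big).$$
By Lemma 5(b), this is positive unless $\Delta=0$. The failure probabilities sum to at most $N^{-4}+(j_*+1)N^{-6}\le N^{-3}$. ∎

The main theorem combines this result with a matching lower bound.

**Theorem 7 (Sampling Threshold).** *Let $H=W$ and $p_*=q+\sqrt{q(\alpha\nu)^3}$. Consider the pairs $(L,S)$ in which $L$ is $\nu$-incoherent and $S$ is $\alpha$-smooth.*

*(i) Suppose $\alpha\nu\le c$ and $p\ge C\log^2(2\nu)\,p_*$. For every such pair, Algorithm 1 recovers $L$ exactly with probability at least $1-N^{-2}$. Up to the corresponding additive constant, $\hat S$ differs from $S$ on an expected fraction at most $C\alpha p^{-1/3}+2N^{-2}$ of the voxels.*

*(ii) Suppose $n\ge C$, $\nu\le\sqrt n$ and $q\le1$. If $p\le cp_*$, or if $\alpha\nu\ge8$, then every estimator fails to recover $L$ with probability at least $1/3$ on some such pair. This holds even when $L$ is known to have rank one.*

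*Proof of (i).* Put $q'=q\log^2(2\nu)$. If the algorithm chooses $R=4$, then (4) is immediate. Otherwise $R^3<8C_1q'/p^2$, so
$$pR^3<8C_1q'/p,\qquad(\alpha\nu R)^3\le8C_1q'(\alpha\nu)^3/p^2,$$
and (4) holds for large $C$. Also $R^3\le64/p\le T\le H^2$, so $R$ is a scale. By Theorem 6, Step 2 obtains $DL$ exactly. Step 3 then starts from the true values of $S$ on $\Omega$, up to a constant.

Let $B_s(v)$ be the dyadic cube of side $s$ containing $v$. A wrong value is copied at side $s$ only if $B_{s/2}(v)$ has no observation and some $w\in B_s(v)\setminus B_{s/2}(v)$ with $S(w)\ne S(v)$ is observed. By the path count behind (1), the expected number of such errors is at most
$$\sum_{s=2,4,\dots}p\,e^{-ps^3/8}\cdot\tfrac32s^4|J|\le C\alpha Np^{-1/3}.$$
The largest dyadic cube around $v$ has no observation with probability at most $e^{-pT}\le N^{-2}$. ∎

*Proof of (ii).* Let $I$ be an interval of $\lceil T/\nu\rceil$ frames. Tile the frame by aligned $2\times2$ squares $A$ with signs $\sigma_A$, and set
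$$L(x,t)=\sigma_A(-1)^{x_1+x_2}1_I(t)\qquad(x\in A).$$
Then $Q_\pi L=L$ at every scale, so $L$ has rank one and is $\nu$-incoherent.

If $L'$ is obtained by flipping one sign, then $L-L'$ is $(8/\nu)$-smooth. The pairs $(L,0)$ and $(L',L-L')$ give the same video, which settles the case $\alpha\nu\ge8$.

Now let $\alpha\nu<8$ and $p\le cp_*\le1/2$. Draw the signs independently and uniformly. Let $\ell$ be the power of two in $[168/(\alpha\nu),336/(\alpha\nu))$, with $\ell=\infty$ if $\alpha=0$.

*Case 1: $q\ell^3>1$.* Here $p\le Ccq$. Take $S=0$, and call $A$ *hidden* if $A\times I$ has no observation. These $n/4$ events are independent. For small $c$, each has probability at least $e^{-16pT/\nu}\ge n^{-1/8}$.

*Case 2: $q\ell^3\le1$.* Here $p^2\le Cc^2q/\ell^3$ and $\ell^3\le T/\nu$. Let $a$ be the largest even integer at most $\sqrt{n/\nu}$. Then $\ell\le|I|$ and $a/\ell\ge n^{1/12}/2$.

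Consider the unimodular coordinates
$$(y_1,y_2,y_3)=(x_1+t,\ x_2+t,\ x_1+x_2+t).$$
The sets on which all three $\lfloor y_i/\ell\rfloor$ are constant tile $\mathbb Z^3$ by *cells* of volume $\ell^3$ and $\ell_\infty$ diameter less than $3\ell$. The tiling has period $\ell$ in each direction, so it descends to the torus. Give $S$ independent $\mathcal N(0,\tau^2)$ values on the cells meeting $[0,a)^2\times I$, and set it to zero elsewhere.

Every voxel of $J$ lies within distance $3\ell$ of this region and has some $y_i\equiv-1\pmod\ell$. A row therefore contains at most $3(|I|/\ell+7)\le48T/(\nu\ell)$ voxels of $J$. A frame contains at most $3(a+6\ell)(a/\ell+7)\le168n/(\nu\ell)$. Thus $S$ is $\alpha$-smooth.

Call a square $A\subset[0,a)^2$ *hidden* if each observed voxel of $A\times I$ is the only observation in its cell. This event is an intersection of at most $4|I|\ell^3$ decreasing events of probability $1-p^2$. Decreasing events are positively correlated (Harris, 1960), so its probability is at least
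$$\exp(-16p^2\ell^3T/\nu)\ge n^{-1/8}.$$
Squares spaced $8\ell$ apart involve disjoint cells. This gives $\lfloor a/(8\ell)\rfloor^2\ge n^{1/7}$ independent events.

In both cases, a hidden square exists with probability at least $0.9$. Condition on such an $\Omega$ and on all the other signs. In Case 1, flipping the hidden sign leaves the data unchanged. In Case 2, it has the same effect as shifting finitely many cell values by $\pm2$, so the two conditional laws have total variation distance tending to zero as $\tau\to\infty$.

Exact recovery determines the hidden sign. For large $\tau$, the average failure probability therefore exceeds $1/3$, and so does the failure probability for some fixed pair. ∎

## 5 Recovery Analysis of the Total Variation Model

After the missing entries are eliminated, the SRTC model has the form
$$\min_{L'\in\mathcal M,\ S'}\ \|\mathcal P_\Omega(F-L'-S')\|_F^2+\lambda\,\mathrm{TV}(S'),\tag{6}$$
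where $\mathcal M$ is a set of tensors of bounded Tucker rank. Define the seminorm $\mathrm{TV}_\Omega(X)=\min\{\mathrm{TV}(G):G=X\text{ on }\Omega\}$. The noiseless form of (6) is
$$\min_{L'\in\mathcal M}\mathrm{TV}_\Omega(F-L').\tag{7}$$
Appendix A returns to (6).

In this section, put $\Lambda=1+p^2\log N$. Let $R$ be the least power of two at least $C_3\Lambda^{1/3}/p$, where $C_3$ is a large absolute constant. Assume throughout that
$$R\le\min(H,W,T),\qquad p\ge C\nu^2\log N/T.\tag{8}$$
Let $\mathcal L$ be one of the following classes, and assume $L\in\mathcal M\subset\mathcal L$:

- **(S)** all static videos, with $\nu=1$ and no spatial assumption;
- **(I)** all videos that are $\nu$-incoherent at scale $R$.

Class (S) covers SRTC with a constant temporal factor. Class (I) covers arbitrary Tucker ranks with an added incoherence constraint.

For each $\pi$, take $U,V$ from $Q_\pi L$ in case (I). In case (S), take $U$ empty and $V=T^{-1/2}\mathbf 1$.

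**Proposition 8.** *If $L'\in\mathcal L$ and $G=Q_\pi(L'-L)$, then $\sqrt N\|G^\perp\|_*\le2\nu\|G\|_1$.*

*Proof.* In case (S), $G^\perp=0$. In case (I), write $Q_\pi L'=\sum_i s_iu_iv_i^\top$ for its singular value decomposition. Put $\tilde u_i=(I-UU^\top)u_i$ and $\tilde v_i=(I-VV^\top)v_i$. Then $G^\perp=\sum_i s_i\tilde u_i\tilde v_i^\top$, and
$$\|G^\perp\|_*\le\frac12\sum_is_i\big(\|\tilde u_i\|_2^2+\|\tilde v_i\|_2^2\big)=\frac12\Big\langle G,\ \sum_i\tilde u_iv_i^\top+\sum_iu_i\tilde v_i^\top\Big\rangle.$$
By (2) for $L$ and $L'$, each of the last two sums has entries at most $2\nu/\sqrt N$. ∎

**Lemma 9.** *With probability at least $1-N^{-3}$, the following hold for all $\pi\in\Pi_R$ and all $\Delta=L-L'$ with $L'\in\mathcal L$:*

*(a) $\|\mathcal P_\Omega X\|_1\le2p\|X\|_1$ whenever $Q_\pi X=Q_\pi\Delta$;*

*(b) $\mathrm{TV}_\Omega(\Delta)\ge\|Q_\pi\Delta\|_1/(60R)$;*

*(c) $\mathrm{Per}(A)\ge(|A|^{2/3}+|A|/R)/100$ for every set $A$ disjoint from $\Omega$.*

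*Proof.* Let $\ell$ be the power of two with $1/p\le\ell^3<8/p$, so that $R\ge2\ell^3$. Form $\Omega'$ by choosing a uniformly random observation from each aligned cube of side $\ell$ that has one. Each voxel is chosen with the same probability $p'\ge0.6/\ell^3$.

Apply Lemma 3(b) to $\Omega$, with one summand per voxel, and to $\Omega'$, with one summand per cube. Use Proposition 8, the bound $\|Q_\pi X\|_1\le2\|X\|_1$, condition (8), and $pR^3\ge C_3^3\log N$. These give (a) and, for the same $X$,
$$\|\mathcal P_{\Omega'}X\|_1\ge\tfrac12p'\|X\|_1.\tag{9}$$

Now let $G$ be any video. By (1), its means over a cube $B_s$ of side $s$ and over a child differ by at most $4s^{-2}\mathrm{TV}(G;B_s)$. A dyadic subcube of side $s$ in a box contains at most $1+(s/\ell)^3$ points of $\Omega'$. Telescoping from voxels up to a box $B$ gives
$$\sum_{v\in\Omega'\cap B}|G(v)-P_\pi G(v)|\le4\sum_{s=2,4,\dots,R}\Big(\frac1{s^2}+\frac s{\ell^3}\Big)\mathrm{TV}(G;B)\le\frac{9R}{\ell^3}\mathrm{TV}(G;B).\tag{10}$$
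If $G=\Delta$ on $\Omega$, sum (10) over boxes and apply (9) to $X=\Delta-P_\pi G$. Since $\|X\|_1\ge\frac12\|Q_\pi\Delta\|_1$, this proves (b).

For (c), taking $\Delta=0$ and $X=1_B$ in (9) gives $|\Omega'\cap B|\ge0.3(R/\ell)^3$. Then (10) with $G=1_A$ gives $\mathrm{TV}(1_A;B)\ge|A\cap B|/(30R)$. If $|A\cap B|>R^3/2$, this is at least $|A\cap B|^{2/3}/38$. Otherwise, the edge-isoperimetric inequality in a cubic grid gives $\mathrm{TV}(1_A;B)\ge|A\cap B|^{2/3}$ (Bollobás and Leader, 1991). Summing over boxes proves (c). ∎

The next lemma locates every possible error of TV completion, even when the edge costs are perturbed. Its proof adapts the classical density argument for perimeter minimizers (see Maggi, 2012).

**Lemma 10 (Localization).** *Let $S$ be $\alpha$-smooth and $0<\eta\le1/2$. There is a set $Z_\eta$, depending only on $J,R,\eta$, that contains both ends of every edge on which $DS\ne0$ and satisfies $\|1_{Z_\eta}\|_\diamond\le C\eta^{-7}\alpha R$.*

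*It has the following property whenever Lemma 9(c) holds. Let $\Phi(G)=\sum_e\phi_e((DG)_e)$, where each $\phi_e$ is convex, positively homogeneous, and satisfies $\eta|s|\le\phi_e(s)\le\frac32|s|$. Then every minimizer of $\Phi$ subject to $G=S$ on $\Omega$ equals $S$ outside $Z_\eta$.*

*Proof.* Set $\Theta=36000/\eta$, $\kappa=\Theta^{-6}$ and $\varepsilon=\eta\kappa/2400$. Let $\mathbb B_\rho(v)$ be the $\ell_\infty$ ball of radius $\rho$. Define $Z_\eta$ as the set of $v$ for which
$$|J\cap\mathbb B_\rho(v)|>\varepsilon\rho^2(1+\rho/R)^2\quad\text{for some integer }\rho\ge1.$$
Taking $\rho=1$ shows that it contains the stated endpoints. Rounding $\rho$ up to a power of two increases the right side by a factor of at most $16$. The function $v\mapsto|J\cap\mathbb B_\rho(v)|$ has $\diamond$-norm at most $27\rho^3\alpha$. Therefore
$$\|1_{Z_\eta}\|_\diamond\le\frac{C\alpha}{\varepsilon}\sum_{\rho=1,2,4,\dots}\frac{\rho}{(1+\rho/R)^2}\le\frac{C\alpha R}{\varepsilon}.$$

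Let $G$ be a minimizer, and suppose $G(v)>S(v)$ at some $v\notin Z_\eta$. The opposite inequality is symmetric. Put
$$K=\{G\ge G(v)\},\qquad A=K\cap\{S<G(v)\}.$$
Then $v\in A$ and $A\cap\Omega=\emptyset$. For small $\tau>0$, we have $\Phi(G)=\Phi(G-\tau1_K)+\tau\Phi(1_K)$. For any $A'\subset A$, the video $G-\tau1_{A'}$ is feasible, so sublinearity gives $\Phi(1_K)\le\Phi(1_{K\setminus A'})$.

Write $e(\cdot,\cdot)$ for the number of edges between two sets. The last inequality implies $\eta\,e(A',K^c)\le\frac32e(A',K\setminus A')$, and hence
$$\eta\,\mathrm{Per}(A')\le2e(A',K\setminus A').$$
Take $A'=A\cap\mathbb B_{\rho-1}(v)$ and let $m_\rho=|A'|$. Every edge from $A$ to $K\setminus A$ has $DS\ne0$. Thus $e(A',K\setminus A')\le6(m_{\rho+1}-m_\rho)+3|J\cap\mathbb B_\rho(v)|$. With $z=\rho/R$, Lemma 9(c) yields
$$12(m_{\rho+1}-m_\rho)\ge\frac\eta{100}\Big(m_\rho^{2/3}+\frac{m_\rho}R\Big)-6\varepsilon\rho^2(1+z)^2.\tag{11}$$

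It follows by induction that $m_\rho\ge\kappa\rho^3(1+\rho/R)$. The base case holds because $m_1=1$. If the bound holds at $\rho$, then $m_\rho^{2/3}+m_\rho/R\ge\kappa\rho^2(\Theta^2+z^2)$. Since $\Theta^2+z^2$ is at least both $\Theta(1+z)$ and $(1+z)^2/2$, inequality (11) gives
$$m_{\rho+1}-m_\rho\ge15\kappa\rho^2(1+z).$$
This is at least the increment of the claimed bound. So $m_\rho\to\infty$, contradicting $m_\rho\le N$. ∎

Localization controls the change in $\mathrm{TV}_\Omega$ without identifying the optimal completion. Let $w_e=\eta+1$ on edges touching $Z_\eta$, and let $w_e=\eta$ elsewhere.

**Lemma 11 (Perturbation).** *If Lemma 9(c) holds, then for every $\Delta$ and every $\tilde\Delta$ that equals $\Delta$ on $\Omega$,*
$$\mathrm{TV}_\Omega(S+\Delta)-\mathrm{TV}_\Omega(S)\ge\tfrac12\mathrm{TV}_\Omega(\Delta)-\tfrac32\sum_ew_e|(D\tilde\Delta)_e|.$$

*Proof.* By linear programming duality, there is an edge function $y$ with $|y|\le1/2$, with $D^\top y$ supported on $\Omega$, and with $\langle y,D\Delta\rangle=\frac12\mathrm{TV}_\Omega(\Delta)$. Take $\phi_e(s)=|s|-y_es$ on edges touching $Z_\eta$, and $\phi_e(s)=\eta|s|$ elsewhere. Then every $G$ satisfies
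$$\Phi(G)\le\mathrm{TV}(G)-\langle y,DG\rangle.$$
Let $G_0$ minimize $\Phi$ among the extensions of $S|_\Omega$. By Lemma 10, $DG_0$ vanishes on edges that do not touch $Z_\eta$. So equality holds for $G_0$.

If $G=S+\Delta$ on $\Omega$, then $G-\tilde\Delta$ extends $S|_\Omega$. Therefore
$$\mathrm{TV}(G)-\langle y,DG\rangle\ge\Phi(G-\tilde\Delta)-\Phi(-\tilde\Delta)\ge\mathrm{TV}(G_0)-\langle y,DG_0\rangle-\Phi(-\tilde\Delta).$$
Finally, $\langle y,D(G-G_0)\rangle=\langle y,D\Delta\rangle$, $\mathrm{TV}(G_0)\ge\mathrm{TV}_\Omega(S)$, and $\phi_e(s)\le\frac32w_e|s|$. ∎

**Theorem 12 (Exact Recovery by the TV Model).** *Assume (8), let $S$ be $\alpha$-smooth, and suppose*
$$p\ge C\Lambda^3\Big(\alpha\nu+\frac{\nu^2\log N}{T}\Big).$$
*With probability at least $1-N^{-2}$, all $L'\in\mathcal L$ satisfy*
$$\mathrm{TV}_\Omega(F-L')-\mathrm{TV}_\Omega(F-L)\ge\frac1{2000R}\sum_{\pi\in\Pi_R}\|Q_\pi(L-L')\|_1.\tag{12}$$
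*Consequently, every global minimizer of (7) recovers $L$ exactly. Up to the corresponding constant, every associated optimal foreground equals $S$ outside a fraction $C\alpha R$ of each line.*

*Proof.* Put $\Delta=L-L'$ and $h=\sum_\pi|Q_\pi\Delta|$. The first step is to construct an extension $\tilde\Delta$ with small variation.

For a voxel with coordinates $i_1,i_2,i_3\in\{0,\dots,R-1\}$ in its box of $\pi$, let
$$\psi_\pi=\prod_{j=1}^3\frac{\min(i_j,R-1-i_j)}{R/2-1}.$$
These eight functions sum to one and change by at most $4/R$ along an edge. Each vanishes at both ends of every edge that crosses one of its box walls.

Set $\bar\Delta=\sum_\pi\psi_\pi P_\pi\Delta$. Then $|\Delta-\bar\Delta|\le h$, and along an edge $(v,v')$,
$$|\bar\Delta(v')-\bar\Delta(v)|=\Big|\sum_\pi(\psi_\pi(v')-\psi_\pi(v))\,Q_\pi\Delta(v)\Big|\le4h(v)/R.$$
Take $\tilde\Delta=\bar\Delta+\mathcal P_\Omega(\Delta-\bar\Delta)$. Let $Z^+$ be $Z_\eta$ together with its neighbors. Since $1/R\le p$,
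$$\tfrac32\sum_ew_e|(D\tilde\Delta)_e|\le18\sum_v(\eta+1_{Z^+}(v))(p+1_\Omega(v))\,h(v).\tag{13}$$

The set $Z^+$ is deterministic. By Chernoff's bound, with probability at least $1-N^{-3}$,
$$\|(p+1_\Omega)1_{Z^+}\|_\diamond\le C(p\eta^{-7}\alpha R+\log N/T).$$
Bound the $\eta$ part of (13) by Lemma 9(a), and the $Z^+$ part by Lemma 2(c) and Proposition 8. For an absolute $C_4\ge1$, the right side of (13) is then at most
$$C_4p\Big(\eta+\eta^{-7}\alpha\nu R+\frac{\nu\log N}{pT}\Big)\|h\|_1.$$
Choose $\eta=1/(6000C_4pR)$, which has order $\Lambda^{-1/3}$. By the hypothesis on $p$, the other two terms in the parentheses are each at most $\eta$. Thus (13) is at most $\|h\|_1/(2000R)$.

Averaging Lemma 9(b) over $\pi$ gives $\frac12\mathrm{TV}_\Omega(\Delta)\ge\|h\|_1/(960R)$. Lemma 11 now proves (12). Its right side vanishes only if $L-L'$ is constant. The foreground claim is Lemma 10 with $\phi_e=|\cdot|$ and $\eta=1/2$. ∎

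The linear dependence on $\alpha$ is necessary for this model.

**Theorem 13 (Failure of the TV Model).** *Consider class (S) with $\mathcal M=\mathcal L$. Assume (8) and $2^{16}p\le\alpha\le1$. There is an $\alpha$-smooth $S$ such that, with probability at least $1-N^{-3}$, the true background is not even a local minimizer of (7).*

*Proof.* Let $f$ be the square wave of period $R/2$ that equals $1$ on $[0,R/4)$ and $-1$ on $[R/4,R/2)$. Let $d$ be the power of two with $2^{-15}<pd\le2^{-14}$, and put $j(t)=\operatorname{dist}(t,2d\mathbb Z)$. Define
$$S(x,t)=f(x_1-j(t)),\qquad G(x,t)=f(x_1).$$
On $J$, we have $x_1-j(t)\equiv0$ or $-1\pmod{R/4}$. Since $d<R/4$ and $j$ takes each value at most $T/d$ times, $\|1_J\|_\diamond\le\max(2/d,8/R)\le\alpha$.

The difference $S-G$ has magnitude at most $2$ and is supported on a fixed fraction $4d/R$ of the pixels. Lemma 9(a), applied to the indicator of those pixels, gives
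$$\mathrm{TV}_\Omega(S-G)\le6\|\mathcal P_\Omega(S-G)\|_1\le96\,pdN/R<N/(120R).$$
Since $Q_\pi G=G$, Lemma 9(b) gives $\mathrm{TV}_\Omega(G)\ge N/(60R)$. By the triangle inequality, $\mathrm{TV}_\Omega(S)>\mathrm{TV}_\Omega(S-G)$. By convexity, the static video $L+\tau G$ has a smaller objective than $L$ for every $0<\tau\le1$. ∎

When $p\le(\log N)^{-1/2}$, we have $\Lambda\le2$. In this range and under (8), Theorems 12 and 13 place the threshold of the static TV model at $p\asymp\alpha$.

## 6 Conclusion

A low-rank background can be separated exactly from a dense, piecewise constant foreground at the sampling rate $q+\sqrt{q(\alpha\nu)^3}$, up to a factor $O(\log^2 2\nu)$, and no estimator succeeds at a rate of smaller order. When $\alpha\nu\lesssim q^{1/3}$, the foreground does not raise the order of the sampling rate beyond this factor. The TV model also recovers the background exactly, but it needs a rate proportional to the edge density.

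Three limitations remain. Theorem 7 concerns noiseless data and assumes incoherence of the local contrast. Theorem 12 concerns global minimizers, so it does not show that a local algorithm finds them under a nonconvex Tucker constraint. Finally, its dependence on $\nu$ is not shown to be sharp.

## Appendix A. Stability of the Penalized Model

**Corollary 14.** *On the event of Theorem 12, replace $F$ in (6) by $F+\Xi$, with arbitrary noise $\Xi$ and any $\lambda>0$. Every global minimizer satisfies*
$$\sum_{\pi\in\Pi_R}\|Q_\pi(L-L')\|_1\le2000R\big(12\|\mathcal P_\Omega\Xi\|_1+9\lambda|\Omega|\big).$$

*Proof.* Every $X$ satisfies $\mathrm{TV}_\Omega(X)\le6\|\mathcal P_\Omega X\|_1$. Using $L$ with an exact fit bounds the optimal value by $\lambda(\mathrm{TV}_\Omega(S)+6\|\mathcal P_\Omega\Xi\|_1)$. If a minimizer has residual $Y$ on $\Omega$, then
$$\mathrm{TV}(S')\ge\mathrm{TV}_\Omega(F-L')-6\|\mathcal P_\Omega\Xi\|_1-6\|Y\|_1.$$
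Combine these bounds with (12) and $6\lambda\|Y\|_1-\|Y\|_F^2\le9\lambda^2|\Omega|$. ∎
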